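\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bx}{\bm{x}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
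\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}

\title{The Inexact Bregman Proximal Point Algorithm:\\ A Short Convergence Proof and its Inertial Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yang and Toh for their inexact Bregman proximal point algorithm (iBPPA). The proof follows one quantity, the Bregman distance between the solution set and the iterate. At each step, either this quantity decreases or the objective value is already nearly optimal. The argument needs no averaging of objective values, no descent property of the objective and no lemma on real sequences. It also gives more than the original theorem: the objective values converge as soon as the tolerances tend to zero, whether or not they are summable. The inequality behind the proof also yields, with unchanged constants, the $O(1/k)$ complexity bound for the iBPPA and the $O(1/k^{\lambda})$ bound for its inertial variant (V-iBPPA), where $\lambda$ is a quadrangle scaling exponent. Thus all four theorems of Yang and Toh are recovered at full strength.

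\vspace{4mm}
\noindent{\bf Keywords:} Proximal point algorithm; Bregman distance; inexact condition; nonsummable errors; potential function.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper is concerned with the convex problem
\begin{equation}\label{pro}
\min_{\bx}~f(\bx)\quad\mathrm{s.t.}\quad\bx\in\Cb,
\end{equation}
posed in a finite dimensional Euclidean space $\E$. The function $f:\E\to(-\infty,\infty]$ is proper, closed and convex, and $\Cb$ is the closure of a nonempty open convex set $\cC$. Discrete optimal transport (OT) is a typical example.

The Bregman proximal point algorithm \cite{cz,ct} replaces \eqref{pro} by a sequence of subproblems $\min_{\bx}\{f(\bx)+\gamma_k\D(\bx,\by^k)\}$. Here $\gamma_k>0$, $\D$ is the Bregman distance of a kernel $\phi$, and the center $\by^k$ is normally the current iterate $\bx^k$. Rules for accepting an approximate solution have been based on approximate subgradients \cite{kiw,teb}, on residuals \cite{eck} and on relative errors \cite{ss}. Yang and Toh \cite{yt} proposed to accept a \emph{pair} of points $\bx^{k+1}\in\cC$ and $\tx^{k+1}\in\dom f\cap\Cb$ when
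\begin{equation}\label{cond}
\begin{aligned}
&\Delta^k\in\partial_{\nu_k}f(\tx^{k+1})+\gamma_k\big(\nabla\phi(\bx^{k+1})-\nabla\phi(\by^k)\big),\\
&\|\Delta^k\|\le\eta_k,\qquad \D(\tx^{k+1},\bx^{k+1})\le\mu_k,
\end{aligned}
\end{equation}
for given tolerances $\nu_k,\eta_k,\mu_k\ge0$. The advantage is that no single point has to be both feasible and interior. Their main convergence result \cite[Theorem 3.2]{yt} concerns the resulting inexact algorithm (iBPPA). It states that, under summability conditions on the tolerances, $f(\tx^k)$ tends to the optimal value and the two sequences tend to a common optimal solution. They also bound the iteration complexity of the iBPPA and of an inertial variant (V-iBPPA).

The proof of that convergence theorem has several stages. An approximate descent property shows that $f(\tx^k)$ converges. Weighted averages and the Silverman--Toeplitz theorem identify the limit. Three successive cluster point arguments then give the convergence of the iterates. The related analyses that we know of are organized along similar lines. For linear programs with the entropy kernel and $\inf_k\gamma_k>0$, Chu, Liang, Toh and Yang \cite[Theorem 1]{clty} do without the averages but keep the three cluster point arguments. Yang and Toh \cite{yt2} extend the approach to a proximal gradient method. Chen, Wang, Liu and Cui \cite{cwlc} use averages and estimate sequences for unbalanced OT, and Pan, Li, Dai and Yan \cite{pldy} apply the theorem as it stands.

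We make three contributions.
\begin{itemize}[leftmargin=1cm]
\item[{\bf 1.}] We prove the convergence theorem by following only the Bregman distance between the solution set and $\bx^k$. One compactness observation serves for both the values and the iterates; see Theorem \ref{thm-main}.
\item[{\bf 2.}] The same proof removes summability from the statement on objective values. In OT, this means that the rounding error only has to tend to zero; see Corollary \ref{cor-ot}.
\item[{\bf 3.}] We derive the remaining theorems of \cite{yt} from the same one-step inequality, which is stated with two free points. For the V-iBPPA, one substitution replaces the analysis of the estimate sequence; see Theorems \ref{thm-acc} and \ref{thm-rate}.
\end{itemize}

Several of the ideas come from earlier work. The alternative between approaching the solution set and having a nearly optimal value is classical for the subgradient method \cite[Chapter 2]{shor}. Comparing a term of a sequence with the last one at which the sequence failed to decrease is the device of Maing\'e \cite{mai}. Zaslavski showed that the proximal point method tolerates nonsummable errors \cite{z1}, and he also studied computational errors for Bregman kernels \cite{z2}. Lemma \ref{lem-close} is a form of a theorem of Solodov and Svaiter \cite{ss}. The potential function in Section \ref{sec-acc} is of the standard kind used in \cite{hrx,tse}, and Yan and He \cite[Section 5]{yh} gave a memoryless form of the exact accelerated method. What we add is the way these ideas are combined for condition \eqref{cond}. Apart from textbook convex analysis, everything we use is proved below.

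Section \ref{sec-pre} fixes the setting. Section \ref{sec-main} contains the proof of the convergence theorem, which Section \ref{sec-ot} applies to OT. Section \ref{sec-acc} treats the inertial variant, and Section \ref{sec-con} concludes. Our four theorems carry the same numbers as their counterparts in \cite{yt}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec-pre}

For $\nu\ge0$ and $\bx\in\dom f$, we write $\bd\in\partial_\nu f(\bx)$ if $f(\bu)\ge f(\bx)+\langle\bd,\bu-\bx\rangle-\nu$ for all $\bu\in\E$. The Bregman distance of a convex function $\phi$ is
\[
\D(\bx,\by):=\phi(\bx)-\phi(\by)-\langle\nabla\phi(\by),\bx-\by\rangle\ge0 .
\]
Expanding this definition gives the four points identity
\begin{equation}\label{four}
\langle\nabla\phi(\ba)-\nabla\phi(\bb),\bc-\bd\rangle=\D(\bd,\ba)-\D(\bd,\bb)+\D(\bc,\bb)-\D(\bc,\ba).
\end{equation}
The following assumption is in force throughout.

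\begin{assumption}\label{ass}
The set $\cF:=\dom f\cap\Cb$ and the kernel $\phi$ have these properties.
\begin{itemize}[leftmargin=1cm]
\item[{\rm(i)}] $\cF$ meets $\cC$ and has finite diameter $\rho$.
\item[{\rm(ii)}] $\dom\phi=\Cb$, and $\phi$ is strictly convex and continuous on $\Cb$. It is also essentially smooth: it is differentiable on $\cC$, and $\|\nabla\phi\|\to\infty$ along each sequence in $\cC$ that converges to a boundary point.
\item[{\rm(iii)}] If $\{\by^k\}\subseteq\cC$ converges to $\by$, then $\D(\by,\by^k)\to0$.
\end{itemize}
\end{assumption}

All of this is contained in \cite[Assumption A]{yt}. We have left out two further requirements made there, the boundedness of the partial level sets of $\D$ (B3) and convergence consistency (B5). Since $f$ is closed and $\cF$ is nonempty and bounded, problem \eqref{pro} has a finite optimal value $f^*$ and a nonempty solution set $\Xs$.

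We need one supporting lemma; compare \cite[Theorem 2.4]{ss}.

\begin{lemma}\label{lem-close}
If $\{\ba^k\}\subseteq\Cb$ is bounded, $\{\bb^k\}\subseteq\cC$ and $\D(\ba^k,\bb^k)\to0$, then $\ba^k-\bb^k\to0$.
\end{lemma}
\begin{proof}
Suppose that $\|\ba^k-\bb^k\|\ge t>0$ along a subsequence. Let $\bc^k$ be the point of the segment $[\ba^k,\bb^k]$ at distance $t$ from $\ba^k$. We may assume that $\ba^k\to\ba$ and $\bc^k\to\bc\ne\ba$. The function $h_k:=\D(\cdot,\bb^k)$ is convex and nonnegative and vanishes at $\bb^k$, so $h_k(\bc^k)\le h_k(\ba^k)$. Since $h_k$ differs from $\phi$ by an affine function,
\[
\phi(\ba^k)+\phi(\bc^k)-2\phi\big(\tfrac{\ba^k+\bc^k}{2}\big)
=h_k(\ba^k)+h_k(\bc^k)-2h_k\big(\tfrac{\ba^k+\bc^k}{2}\big)\le2h_k(\ba^k)\to0 .
\]
By continuity, $\phi(\ba)+\phi(\bc)\le2\phi(\frac{\ba+\bc}{2})$, which contradicts strict convexity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
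\section{A short analysis of the iBPPA}\label{sec-main}

Algorithm \ref{alg1} recalls the method of Yang and Toh.

\begin{algorithm}[H]
\caption{The iBPPA of \cite{yt}}\label{alg1}
\textbf{Input:} $\gamma_k>0$ and $\nu_k,\eta_k,\mu_k\ge0$ for $k\ge0$; a point $\bx^0=\tx^0\in\cC$.\\
\textbf{For} $k=0,1,\dots$, set $\by^k=\bx^k$ and find $(\bx^{k+1},\tx^{k+1})\in\cC\times\cF$ satisfying \eqref{cond}.
\end{algorithm}

Here and in Section \ref{sec-acc}, we put $\mu_{-1}:=0$ and
\[
r_k:=f(\tx^k)-f^*,\qquad
\bg^k:=\gamma_k\big(\nabla\phi(\by^k)-\nabla\phi(\bx^{k+1})\big),\qquad
\varepsilon_k:=\gamma_k\mu_k+\rho\eta_k+\nu_k .
\]
The case $\bw=\bu$ of the next lemma is the usual starting point for Bregman proximal methods; see \cite{ct} and \cite[Lemma 3.1]{yt}. The second point $\bw$ will be used for the inertial variant.

\begin{lemma}[\textbf{One-step inequality}]\label{lem-step}
If \eqref{cond} holds with a center $\by^k\in\cC$, then for all $\bu\in\cF$ and $\bw\in\Cb$,
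\begin{equation}\label{step}
f(\tx^{k+1})-f(\bu)\le\langle\bg^k,\bw-\bu\rangle+\gamma_k\big(\D(\bw,\by^k)-\D(\bw,\bx^{k+1})\big)+\varepsilon_k .
\end{equation}
\end{lemma}
\begin{proof}
Since $\bg^k+\Delta^k\in\partial_{\nu_k}f(\tx^{k+1})$ and $\|\tx^{k+1}-\bu\|\le\rho$,
\[
f(\tx^{k+1})-f(\bu)\le\langle\bg^k,\tx^{k+1}-\bu\rangle+\rho\eta_k+\nu_k .
\]
By \eqref{four}, together with $\D(\tx^{k+1},\bx^{k+1})\le\mu_k$ and $\D(\tx^{k+1},\by^k)\ge0$,
\[
\langle\bg^k,\tx^{k+1}-\bw\rangle\le\gamma_k\big(\D(\bw,\by^k)-\D(\bw,\bx^{k+1})+\mu_k\big).
\]
The sum of these two inequalities is \eqref{step}.
\end{proof}

For Algorithm \ref{alg1}, the choice $\bw=\bu=\bx^*$ gives
\begin{equation}\label{key}
0\le r_{k+1}\le\gamma_k\big(\D(\bx^*,\bx^k)-\D(\bx^*,\bx^{k+1})\big)+\varepsilon_k,\qquad\forall\,\bx^*\in\Xs .
\end{equation}
The complexity bound follows by the same telescoping as in \cite{yt}. We include it for completeness; the convergence proof does not depend on it.

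\begin{theorem}[\textbf{Iteration complexity of the iBPPA}]\label{thm-comp}
For Algorithm \ref{alg1}, let $\sigma_k:=\sum_{i=0}^k\gamma_i^{-1}$ and $\xi_k:=f(\tx^{k+1})-f(\tx^k)$. Then $\xi_k\le\gamma_k\mu_{k-1}+\varepsilon_k$, and for all $\bx^*\in\Xs$ and $N\ge1$,
\[
f(\tx^N)-f^*\le\sigma_{N-1}^{-1}\Big(\D(\bx^*,\bx^0)+\sum_{k=0}^{N-1}\gamma_k^{-1}\varepsilon_k+\sum_{k=1}^{N-1}\sigma_{k-1}\xi_k\Big).
\]
In particular, $f(\tx^N)-f^*=O(\sigma_{N-1}^{-1})$ if the two sums are bounded above.
\end{theorem}
\begin{proof}
The bound on $\xi_k$ follows from \eqref{step} with $\bw=\bu=\tx^k$ (if $\tx^0\notin\cF$, then $\xi_0=-\infty$). Summation by parts gives $\sigma_{N-1}r_N=\sum_{k=0}^{N-1}\gamma_k^{-1}r_{k+1}+\sum_{k=1}^{N-1}\sigma_{k-1}\xi_k$. Now insert \eqref{key} in the first sum and telescope.
\end{proof}

We come to the main theorem. Statement (ii) is exactly that of \cite[Theorem 3.2]{yt}. Statement (i) is proved there under the stronger hypothesis $\sum(\mu_k+\nu_k+\eta_k)<\infty$.

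\begin{theorem}[\textbf{Convergence of the iBPPA}]\label{thm-main}
Consider Algorithm \ref{alg1} with $\overline{\gamma}:=\sup_k\gamma_k<\infty$.
\begin{itemize}[leftmargin=1cm]
\item[{\rm(i)}] If $\mu_k\to0$, $\nu_k\to0$ and $\eta_k\to0$, then $f(\tx^k)\to f^*$.
\item[{\rm(ii)}] If $\sum\mu_k$, $\sum\gamma_k^{-1}\nu_k$ and $\sum\gamma_k^{-1}\eta_k$ are finite, then $\bx^k\to\bx^*$ and $\tx^k\to\bx^*$ for some $\bx^*\in\Xs$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\gamma_k\le\overline{\gamma}$, the hypotheses of (ii) imply those of (i). So in both cases $\varepsilon_k\to0$, and $\tx^k-\bx^k\to0$ by Lemma \ref{lem-close}. For every infinite index set $J$, we claim that
\begin{equation}\label{obs}
r_k\to0\text{ along }J\quad\Longrightarrow\quad\liminf_{k\in J}\D(\bx^*,\bx^k)=0\text{ for some }\bx^*\in\Xs .
\end{equation}
Indeed, a subsequence of the bounded sequence $\{\tx^k\}_{k\in J}$ converges to some $\bx^*\in\Cb$, which is optimal because $f$ is closed. Along this subsequence $\bx^k\to\bx^*$ as well, and Assumption \ref{ass}(iii) applies.

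\smallskip
\textit{Statement (i).} Let $d_k:=\inf_{\bx^*\in\Xs}\D(\bx^*,\bx^k)$. In \eqref{key}, bound $\D(\bx^*,\bx^{k+1})$ from below by $d_{k+1}$ and then take the infimum over $\bx^*$. This gives
\begin{equation}\label{keyd}
0\le r_{k+1}\le\gamma_k(d_k-d_{k+1})+\varepsilon_k .
\end{equation}
Consider the steps that make little progress,
\[
K:=\{k\ge1:\ d_{k-1}-d_k\le1/k\}.
\]
This set is infinite, because $d_k\ge0$ and $\sum1/k=\infty$. For $k\in K$, \eqref{keyd} gives $r_k\le\overline{\gamma}/k+\varepsilon_{k-1}$. Thus \eqref{obs} applies to every infinite $J\subseteq K$, which forces $d_k\to0$ along $K$. For $k\notin K$, we have $d_k<d_{k-1}$. Hence, for large $n$, $d_n\le d_{k(n)}$, where $k(n)$ is the largest element of $K$ not exceeding $n$. It follows that $d_n\to0$, and then $r_{n+1}\le\overline{\gamma}d_n+\varepsilon_n\to0$ by \eqref{keyd}.

\smallskip
\textit{Statement (ii).} By (i) and \eqref{obs}, some $\bx^*\in\Xs$ satisfies $\liminf_k\D(\bx^*,\bx^k)=0$. Dividing \eqref{key} by $\gamma_k$ and summing, we get, for every $k$,
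\[
\limsup_{n\to\infty}\D(\bx^*,\bx^n)\le\D(\bx^*,\bx^k)+\sum_{i\ge k}\gamma_i^{-1}\varepsilon_i .
\]
The series converges, so the right-hand side has infimum $0$ over $k$. Thus $\D(\bx^*,\bx^n)\to0$. Lemma \ref{lem-close} gives $\bx^n\to\bx^*$, and hence also $\tx^n\to\bx^*$.
\end{proof}

\begin{remark}[\textbf{Comments on the proof}]
The complete argument consists of Lemmas \ref{lem-close} and \ref{lem-step} and the proof just given. It uses the one-step inequality only at optimal points. The proof in \cite{yt} also uses it at $\tx^k$ and in an averaged form. That proof further needs both parts of the averaging lemma \cite[Lemma 2.3]{yt}, three applications of the lemma on almost decreasing sequences \cite[Lemma 2.2]{yt}, condition (B3), and three applications of (B5). Here the two lemmas on sequences are gone, and Lemma \ref{lem-close} does the work of (B3) and (B5). The original proof of (i) needs summability in order to add up the possible increases of $f(\tx^k)$, and we never add them up.
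\end{remark}

\begin{remark}[\textbf{Comments on summability}]
Vanishing tolerances are not enough for (ii). Take $\cC=\E=\R$, $\phi(x)=x^2/2$ and $\gamma_k=1$, and let $f$ be the indicator function of $[-1,1]$. The divergent sequence $x^k=\widetilde{x}^k=\sin\sqrt{k}$ satisfies \eqref{cond} with $\mu_k=\nu_k=0$ and $\eta_k=|x^{k+1}-x^k|\to0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to the optimal transport problem}\label{sec-ot}

We illustrate the weaker hypothesis of Theorem \ref{thm-main}(i) in the setting of \cite[Section 4.2]{yt}. Let $C\in\R^{m\times n}$ be a cost matrix, and let $\ba\in\R^m$ and $\bb\in\R^n$ be positive probability vectors. Write $\Omega^\circ$ for the affine space of matrices with row sums $\ba$ and column sums $\bb$, and $\Omega$ for the set of its nonnegative members. Take $\phi(X)=\sum_{ij}x_{ij}(\log x_{ij}-1)$. Any number of Sinkhorn iterations on the $k$th subproblem produces a matrix $X^{k+1}$ with entries
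\begin{equation}\label{sink}
x^{k+1}_{ij}=u^k_i\,x^k_{ij}\,e^{-c_{ij}/\gamma_k}\,v^k_j,\qquad u^k_i,\,v^k_j>0 .
\end{equation}

\begin{corollary}\label{cor-ot}
Let $X^0$ have positive entries, let \eqref{sink} hold, and let $\sup_k\gamma_k<\infty$. If $\widetilde{X}^k\in\Omega$ for $k\ge1$ and $\D(\widetilde{X}^k,X^k)\to0$, then $\langle C,\widetilde{X}^k\rangle\to\min_{X\in\Omega}\langle C,X\rangle$.
\end{corollary}
\begin{proof}
Let $f$ equal $\langle C,\cdot\rangle$ on $\Omega^\circ$ and $+\infty$ elsewhere, and let $\cC=\R^{m\times n}_{++}$. Assumption \ref{ass} holds, with $\ba\bb^\top\in\cF\cap\cC$. The matrix $C+\gamma_k(\nabla\phi(X^{k+1})-\nabla\phi(X^k))$ has entries $\gamma_k(\log u_i^k+\log v_j^k)$, so it is normal to $\Omega^\circ$. Hence \eqref{cond} holds with $\nu_k=\eta_k=0$ and $\mu_k=\D(\widetilde{X}^{k+1},X^{k+1})$, and Theorem \ref{thm-main}(i) applies.
\end{proof}

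%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The inertial variant of the iBPPA}\label{sec-acc}

Throughout this section, the kernel is assumed to have the following property.

\begin{definition}[\textbf{Quadrangle scaling property} \cite{yt}]
The kernel $\phi$ has the quadrangle scaling property with exponent $\lambda\ge1$ and constants $\tau_1,\tau_2>0$ if
\begin{equation}\label{qsp}
\D\big(\theta\ba+(1-\theta)\bc,\,\theta\bb+(1-\theta)\bd\big)\le\tau_1\theta^\lambda\D(\ba,\bb)+\tau_2(1-\theta)^\lambda\D(\bc,\bd)
\end{equation}
whenever $\ba,\bc\in\Cb$, $\bb,\bd\in\cC$ and $\theta\in[0,1]$.
\end{definition}

Algorithm \ref{alg2} states the V-iBPPA in its original form. The requirement $\bx^0\in\dom f$ is implicit in \cite{yt}, since otherwise $H_0\equiv+\infty$.

\begin{algorithm}[H]
\caption{The V-iBPPA of \cite{yt}}\label{alg2}
\textbf{Input:} $\pi>0$; $\gamma_k>0$ and $\nu_k,\eta_k,\mu_k\ge0$ for $k\ge0$; a point $\bx^0=\tx^0=\bz^0\in\cF\cap\cC$.\\
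Put $c_0=1$ and $H_0(\bx)=f(\tx^0)+\pi\D(\bx,\bx^0)$. \textbf{For} $k=0,1,\dots$:
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1.}] Let $\theta_k\in(0,1)$ and $c_{k+1}$ be determined by
\begin{equation}\label{theta}
c_{k+1}=(1-\theta_k)c_k,\qquad\tau_1\gamma_k\theta_k^\lambda=\pi c_{k+1}.
\end{equation}
\item[\textbf{Step 2.}] Set $\by^k=\theta_k\bz^k+(1-\theta_k)\bx^k$ and find $(\bx^{k+1},\tx^{k+1})\in\cC\times\cF$ satisfying \eqref{cond}.
\item[\textbf{Step 3.}] Let $\bz^{k+1}$ minimize
\[
H_{k+1}(\bx):=(1-\theta_k)H_k(\bx)+\theta_k\big(f(\tx^{k+1})+\langle\bg^k,\bx-\tx^{k+1}\rangle-\rho\eta_k-\nu_k\big).
\]
\end{itemize}
\end{algorithm}

We need only the gradients of the functions $H_k$. Each $H_k$ is $\pi c_k\phi$ plus an affine function. An essentially smooth function has no subgradient at a boundary point of its domain \cite[Theorem 26.1]{roc}. Hence $\bz^k\in\cC$, and $\nabla H_k=\pi c_k(\nabla\phi-\nabla\phi(\bz^k))$ on $\cC$. The equation $\nabla H_{k+1}(\bz^{k+1})=0$ therefore reads
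\begin{equation}\label{mirror}
\theta_k\bg^k=\pi c_{k+1}\big(\nabla\phi(\bz^k)-\nabla\phi(\bz^{k+1})\big).
\end{equation}

\begin{theorem}\label{thm-acc}
For Algorithm \ref{alg2}, let $\beta_k:=\varepsilon_k+\tau_2\gamma_k\mu_{k-1}$, $\delta_0:=0$ and $\delta_{k+1}:=(1-\theta_k)\delta_k+\beta_k$. Then, for all $\bx^*\in\Xs$ and $N\ge0$,
\[
f(\tx^N)-f^*\le c_N\big(f(\tx^0)-f^*+\pi\D(\bx^*,\bx^0)\big)+\delta_N .
\]
\end{theorem}
\begin{proof}
Take $\bu=\theta_k\bx^*+(1-\theta_k)\tx^k$ and $\bw=\theta_k\bz^{k+1}+(1-\theta_k)\tx^k$ in Lemma \ref{lem-step}. We have
\begin{align*}
f(\bu)-f^*&\le(1-\theta_k)r_k,\\
\langle\bg^k,\bw-\bu\rangle&=\pi c_{k+1}\big(\D(\bx^*,\bz^k)-\D(\bx^*,\bz^{k+1})-\D(\bz^{k+1},\bz^k)\big),\\
\gamma_k\D(\bw,\by^k)&\le\pi c_{k+1}\D(\bz^{k+1},\bz^k)+\tau_2\gamma_k\mu_{k-1}.
\end{align*}
The first line is convexity of $f$. The second follows from \eqref{mirror} and \eqref{four}, and the third from \eqref{qsp} and \eqref{theta}. Insert them in \eqref{step} and drop the term $-\gamma_k\D(\bw,\bx^{k+1})$. For $V_k:=r_k+\pi c_k\D(\bx^*,\bz^k)$, the result is
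\[
V_{k+1}\le(1-\theta_k)V_k+\beta_k .
\]
By induction, $r_N\le V_N\le c_NV_0+\delta_N$.
\end{proof}

It remains to estimate $c_N$ and $\delta_N$. The condition on $\{\gamma_k\}$ below holds for nonincreasing sequences and for sequences lying between two positive constants. It therefore covers both cases of \cite[Theorem 5.2]{yt}.

\begin{theorem}[\textbf{Iteration complexity of the V-iBPPA}]\label{thm-rate}
In Algorithm \ref{alg2}, suppose that there is a constant $M$ with $\gamma_k\le M\gamma_i$ for all $i\le k$. Suppose also that $\mu_k$, $\nu_k/\gamma_k$ and $\eta_k/\gamma_k$ are $O((k+1)^{-p})$, where $p>1$ and $p\ne\lambda+1$. Then, with $S_N:=\sum_{k=0}^{N-1}\gamma_k^{-1/\lambda}$,
\[
f(\tx^N)-f^*\le O(S_N^{-\lambda})+O(N^{1-p}).
\]
In particular, $f(\tx^N)-f^*=O(N^{-\lambda})$ if $p>\lambda+1$.
\end{theorem}
\begin{proof}
Put $a_k:=c_k^{-1/\lambda}$ and $\kappa:=(\pi/\tau_1)^{1/\lambda}$. Then \eqref{theta} says that
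\[
a_{k+1}-a_k=\big(1-(1-\theta_k)^{1/\lambda}\big)a_{k+1},\qquad\theta_ka_{k+1}=\kappa\gamma_k^{-1/\lambda}.
\]
Since $\theta/\lambda\le1-(1-\theta)^{1/\lambda}\le\theta$ on $[0,1]$, summation gives
\begin{equation}\label{cN}
1+\kappa S_N/\lambda\le c_N^{-1/\lambda}\le1+\kappa S_N .
\end{equation}
The condition on $\{\gamma_k\}$ implies $\gamma_k\le M\gamma_0$, $S_N\ge(M\gamma_0)^{-1/\lambda}N$ and $\gamma_k^{1/\lambda}S_{k+1}\le M^{1/\lambda}(k+1)$. So \eqref{cN} yields $c_N=O(S_N^{-\lambda})=O(N^{-\lambda})$ and $\gamma_k/c_{k+1}=O((k+1)^\lambda)$. As $\beta_k=O(\gamma_k(k+1)^{-p})$,
\[
\frac{\delta_N}{c_N}=\sum_{k=0}^{N-1}\frac{\beta_k}{c_{k+1}}=O\Big(\sum_{k=1}^{N}k^{\lambda-p}\Big)=O\big(1+N^{\lambda+1-p}\big).
\]
Hence $\delta_N=O(c_N)+O(N^{1-p})$, and Theorem \ref{thm-acc} gives both claims.
\end{proof}

\begin{remark}[\textbf{Comments on the intermediate estimates}]
The bounds \eqref{cN} are those of \cite[Lemma 5.3]{yt}, and for $\lambda=2$ they are due to G\"uler \cite[Lemma 2.2]{gul}. The estimate of $\delta_N$ in \cite[Lemma 5.4]{yt} omits the term $O(c_N)$. This term is needed in general when $p>\lambda+1$, because $\delta_N\ge c_N\beta_0/c_1$. The omission does not affect the statement of \cite[Theorem 5.2]{yt}.
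\end{remark}

\begin{remark}[\textbf{Comments on the existence of $\bz^k$}]
The two theorems apply to any run of Algorithm \ref{alg2}. For completeness, we check that Step 3 can always be carried out. A closed proper convex function without a direction of recession attains its infimum \cite[Theorem 27.2]{roc}. So if $H_k$ had no minimizer, it would be nonincreasing along a ray $\{\bx^0+t\bv:t\ge0\}\subseteq\cC$ with $\bv\ne0$. The derivative of the convex function $h(t):=\phi(\bx^0+t\bv)$ would then have a finite limit, whence
\[
\D(\bx^0,\bx^0+t\bv)=h(0)-h(t)+th'(t)=o(t).
\]
But \eqref{qsp} with $\ba=\bc=\bd=\bx^0$, $\bb=\bx^0+t\bv$ and $\theta=1/t$ gives $0<\D(\bx^0,\bx^0+\bv)\le\tau_1t^{-\lambda}\D(\bx^0,\bx^0+t\bv)$ for $t\ge1$. Letting $t\to\infty$ yields a contradiction.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec-con}

We have proved the convergence theorem for the iBPPA of Yang and Toh by evaluating one inequality at optimal points and examining the steps at which the Bregman distance to the solution set barely decreases. The proof shows that vanishing tolerances suffice for the objective values, and that summability is needed only to make the iterates settle at a single solution. Other choices of the two free points in the same inequality give the complexity bounds for the iBPPA and the V-iBPPA. As in \cite{yt}, the feasible set is assumed to be bounded, and the results for the inertial variant concern objective values only.

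\begin{thebibliography}{99}\small

\bibitem{cz} Y.~Censor and S.~A. Zenios. Proximal minimization algorithm with $D$-functions. \emph{J. Optim. Theory Appl.}, 73:451--464, 1992.

\bibitem{ct} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3:538--543, 1993.

\bibitem{cwlc} X.~Chen, F.~Wang, J.~Liu, and L.~Cui. An inexact Bregman proximal point method and its acceleration version for unbalanced optimal transport. arXiv:2402.16978, 2024.

\bibitem{clty} H.~T.~M. Chu, L.~Liang, K.-C. Toh, and L.~Yang. An efficient implementable inexact entropic proximal point algorithm for a class of linear programming problems. arXiv:2011.14312, version of April 2022.

\bibitem{eck} J.~Eckstein. Approximate iterations in Bregman-function-based proximal algorithms. \emph{Math. Program.}, 83:113--123, 1998.

\bibitem{gul} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 2:649--664, 1992.

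\bibitem{hrx} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 79:405--440, 2021.

\bibitem{kiw} K.~C. Kiwiel. Proximal minimization methods with generalized Bregman functions. \emph{SIAM J. Control Optim.}, 35:1142--1168, 1997.

\bibitem{mai} P.-E. Maing\'e. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. \emph{Set-Valued Anal.}, 16:899--912, 2008.

\bibitem{pldy} J.~Pan, J.~Li, S.~Dai, and M.~Yan. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.

\bibitem{roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{ss} M.~V. Solodov and B.~F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. \emph{Math. Oper. Res.}, 25:214--230, 2000.

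\bibitem{teb} M.~Teboulle. Convergence of proximal-like algorithms. \emph{SIAM J. Optim.}, 7:1069--1083, 1997.

\bibitem{tse} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem{yh} S.~Yan and N.~He. Bregman augmented Lagrangian and its acceleration. arXiv:2002.06315, 2020.

\bibitem{yt} L.~Yang and K.-C. Toh. Bregman proximal point algorithm revisited: A new inexact version and its inertial variant. arXiv:2105.10370, 2021.

\bibitem{yt2} L.~Yang and K.-C. Toh. Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria. arXiv:2109.05690, 2021.

\bibitem{z1} A.~J. Zaslavski. Convergence of a proximal point method in the presence of computational errors in Hilbert spaces. \emph{SIAM J. Optim.}, 20:2413--2421, 2010.

\bibitem{z2} A.~J. Zaslavski. Convergence of a proximal-like algorithm in the presence of computational errors. \emph{Taiwanese J. Math.}, 14:2307--2328, 2010.

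\end{thebibliography}

\end{document}
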